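# Limits of Worst-Case Efficiency in Strategy-Proof Multi-Unit Auctions via Social Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawasaki et al. (2020) evaluated $k$-unit unit-demand auctions via social network by their inefficiency $\alpha$, the worst-case loss of social surplus per unit when values lie in $[0,1]$. They obtained $\alpha=1/2$ and asked for a lower bound. We study this question on networks of unrestricted size, for strategy-proof, individually rational, non-deficit mechanisms that see only the informed buyers. Among deterministic mechanisms satisfying their bounded efficiency property, the optimal $\alpha$ is exactly $(k/(k+1))^k$ for every $k$, and adding non-wastefulness forces $\alpha=1$. Without these two properties, we prove $\alpha=\Omega(k^{-1/5})$, even for randomized mechanisms and even on trees. We also give a deterministic mechanism, which may leave units unsold, with $\alpha=O(k^{-1/10})$ on all networks. The optimal inefficiency therefore decays polynomially in $k$. Its exact exponent remains open.

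## 1 Introduction

In an auction via social network (Li et al. 2017), a buyer can participate only if somebody forwards the information to her. Forwarding creates competitors, so a strategy-proof mechanism must treat each buyer at least as well as it would if she hid her followers. Takanashi et al. (2019) showed that this requirement, together with individual rationality and non-deficit, rules out full efficiency.

Kawasaki et al. (2020) proposed the distance-based mechanism for selling $k$ identical units to unit-demand buyers. It is non-wasteful, and it satisfies *bounded efficiency*: every winner is among the top $k$ buyers once her descendants are removed. Adapting a measure of Nath and Sandholm (2019), they showed that a reserve price gives up non-wastefulness but limits the inefficiency to $\alpha=1/2$. They left open how small $\alpha$ can be.

Later work has mostly concerned incentives. Guo et al. (2025) show that the distance-based mechanism is not strategy-proof for $k\ge3$ and repair it. The value $1/2$ survives, since a posted price attains it. Liu, Lian, and Zhao (2023) and Fang et al. (2023) gave other strategy-proof mechanisms, and the latter also bounded the surplus of non-wasteful mechanisms that never pay buyers. Zhang et al. (2026) used randomization to obtain constant-factor guarantees with an additive error. To our knowledge, this literature contains no quantitative lower bound on $\alpha$ for mechanisms that may pay buyers, and no non-deficit mechanism whose $\alpha$ tends to zero.

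In this paper, we bound $\alpha$ from both sides for strategy-proof, individually rational, non-deficit mechanisms that see only the informed buyers. The worst case is taken over networks of every size.

We first settle the case of deterministic mechanisms with bounded efficiency. The constant $1/2$ can be lowered to $(k/(k+1))^k$, which decreases to $1/e$, and no further. If such a mechanism is also non-wasteful, then $\alpha=1$. In this class, the tradeoff that Kawasaki et al. observed for their mechanism is thus unavoidable.

We then drop both properties. Our main lower bound is $\alpha=\Omega(k^{-1/5})$, and it also covers randomized mechanisms. In a double auction, giving up one trade suffices to avoid a deficit (McAfee 1992). Here the surplus of order $k^{4/5}$ units must be given up in the worst case.

Finally, we give a deterministic mechanism with $\alpha=O(k^{-1/10})$. It never pays a buyer, but it may leave units unsold, and we do not claim that it runs in polynomial time.

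## 2 Preliminaries

A seller $s$ has $k$ identical units, and $N$ is a finite set of buyers. The type of buyer $i$ is $\theta_i=(v_i,r_i)$, where $v_i\in[0,1]$ is her value for one unit and $r_i\subseteq N\setminus\{i\}$ is her set of followers. She may report any value and any subset of $r_i$. The seller informs a set $r_s$ of direct buyers. A reported profile $\theta$ thus defines a digraph, and $\hat N$ denotes the set of *connected* buyers, those reachable from $s$.

A mechanism gives buyer $i$ a unit with probability $f_i(\theta)$ and charges her $t_i(\theta)\in\mathbb R$ in expectation. Her utility is $v_if_i-t_i$. The mechanism is *deterministic* if $f_i\in\{0,1\}$ always. Since the seller never hears from unconnected buyers, we assume throughout that they have $f_i=t_i=0$ and that their reports do not affect the outcome.

**Definition 1.** A mechanism is *admissible* if it satisfies the following four properties.

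- *Feasibility:* $\sum_i f_i(\theta)\le k$ for all $\theta$.
- *Strategy-proofness:* reporting the true type maximizes a buyer's utility, whatever the others report.
- *Individual rationality:* that utility is non-negative.
- *Non-deficit:* $\sum_i t_i(\theta)\ge0$ for all $\theta$.

**Definition 2.** The *loss* at $\theta$ is the sum of the $\min\{k,|\hat N|\}$ highest values in $\hat N$, minus $\sum_i v_if_i(\theta)$. The *inefficiency* $\alpha$ is $1/k$ times the supremum of the loss over all $N$, $r_s$, and $\theta$.

For a connected buyer $u$, let $D(u)$ be the set of connected buyers $j$ such that every path from $s$ to $j$ visits $u$. These are her *descendants*, and they include $u$. Put $D(s)=\hat N$. The sets $D(u)$ are the subtrees of the *diffusion critical tree* $T(\theta)$, which is rooted at $s$. Note that $\hat N\setminus D(u)$ consists of the buyers reachable without visiting $u$.

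**Definition 3.** A deterministic mechanism is *non-wasteful* if it always allocates $\min\{k,|\hat N|\}$ units. A connected buyer $i$ is *eligible* if fewer than $k$ members of $\hat N\setminus D(i)$ have a value above $v_i$. The mechanism satisfies *bounded efficiency* if only eligible buyers win.

Our lower bounds use non-deficit only through the following observation.

**Lemma 1.** *Under an admissible mechanism and truthful reports, the utilities are non-negative and sum to at most $k$.*

*Proof.* They are non-negative by individual rationality. Their sum is the social surplus minus the revenue. ∎

Both lower bounds also use one gadget. A *chain* is a directed path of $M$ buyers, one of whom is *marked*. It is *closed* if the marked buyer has no followers, so that the rest of the path is absent. It is *open* if the whole path is present. By Lemma 1, a mechanism cannot reward more than a small fraction of a long chain.

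## 3 Mechanisms with Bounded Efficiency

### 3.1 Ladder Mechanism

We combine the eligibility test and threshold payments of Guo et al. (2025) with a rising reserve price. Similar price schedules appear in online $k$-search (Lorenz, Panagiotou, and Steger 2009) and in minimax-regret pricing (Bergemann and Schlag 2008).

Let $\pi_j=(k/(k+1))^{k+1-j}$ for $1\le j\le k+1$. Since $k(\pi_{a+1}-\pi_a)=\pi_a$, we have

$$k\pi_{j+1}-\sum_{a=1}^{j}\pi_a=k\pi_1\qquad(0\le j\le k).\tag{1}$$

**Definition 4.** The *ladder mechanism* scans the connected buyers in ascending order of distance from $s$, breaking ties by name. When $j<k$ units have been sold, the current buyer wins if she is eligible and her value is at least $\pi_{j+1}$. A winner pays the infimum of the values with which she would win, given her reported followers. Losers pay nothing.

**Theorem 1.** *For every $k$, the ladder mechanism is deterministic and admissible, satisfies bounded efficiency, and has $\alpha\le(k/(k+1))^k$.*

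*Proof.* Only strategy-proofness and the bound on $\alpha$ need an argument.

Let buyer $i$ raise her value or report more followers. The buyers scanned before her and their order do not change. For each such buyer $u$, the set $\hat N\setminus D(u)$ can only grow and its values can only rise, so $u$ cannot gain eligibility. By induction along the scan, the number of units sold before $i$ does not increase. Buyer $i$ herself cannot lose eligibility. Hence a winner remains a winner. She therefore faces a threshold price that is independent of her reported value and non-increasing in her reported followers, which gives strategy-proofness.

Suppose that $j$ units are sold, and put $\pi=\pi_{j+1}$. The top $k$ buyers are eligible, so each loser among them has value at most $\pi$. The optimal surplus is thus at most $k\pi+\sum_{i\text{ wins}}\max\{v_i-\pi,0\}$, and the loss is at most $k\pi-\sum_{i\text{ wins}}\min\{v_i,\pi\}$. The $a$-th winner has value at least $\pi_a$, so (1) bounds the loss by $k\pi_1$. ∎

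### 3.2 Matching Lower Bound

**Theorem 2.** *For every $k$, a deterministic admissible mechanism with bounded efficiency has $\alpha\ge(k/(k+1))^k$. If it is also non-wasteful, then $\alpha=1$.*

*Proof.* Take any $0<\sigma_1<\dots<\sigma_{k+1}=1$, and any $\eta>0$ smaller than all the gaps between these numbers. For $1\le a\le k$, *stage* $a$ consists of $k+1$ chains whose unmarked buyers have value $0$. Stage $k+1$ consists of $k$ buyers of value $1$. The seller informs the first buyer of each chain of stage 1.

For $0\le j\le k$ and $c\in\{1,\dots,k+1\}^j$, define a profile $\theta(c)$ on stages $1,\dots,j+1$ as follows.

- For $a\le j$, chain $c_a$ of stage $a$ is open, and its last buyer informs the first buyers of stage $a+1$. Its marked buyer $i_a$ has value $\sigma_a+\eta$.
- Every other chain of a stage $a$ is closed, and its marked buyer has value $\sigma_a$.

*Choosing the marks.* For $c$ of length $k$, let $\theta^a(c)$ be $\theta(c)$ with the value of $i_a$ replaced by $0$. This profile does not depend on which buyer of her chain is marked. By Lemma 1, at most $k/\eta$ buyers have utility at least $\eta$ in it. If the marks are uniform and independent, $i_a$ is one of them with probability at most $k/(\eta M)$. There are $k(k+1)^k$ pairs $(a,c)$. For large $M$, we can therefore fix the marks so that

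$$i_a\text{ has utility less than }\eta\text{ in }\theta^a(c),\text{ for all }a\text{ and }c.\tag{2}$$

*Choosing $c$.* Start from the empty sequence, and suppose $c$ has length $j<k$. In $\theta(c)$, an unmarked buyer is ineligible because of the other $k$ marked buyers of her stage. The marked buyer of a closed chain in a stage $a\le j$ is ineligible because of stage $j+1$. Hence only $i_1,\dots,i_j$ and the marked buyers of stage $j+1$ can win.

If a marked buyer of stage $j+1$ wins, append her chain to $c$ and continue. Otherwise, stop. In that case non-wastefulness is violated, and the loss is at least

$$k\sigma_{j+1}-\sum_{a=1}^j(\sigma_a+\eta).\tag{3}$$

Suppose $c$ reaches length $k$. By reporting $(\sigma_a,\emptyset)$ in $\theta(c)$, buyer $i_a$ produces $\theta(c_1,\dots,c_{a-1})$. There she wins and, by individual rationality, pays at most $\sigma_a$. Her truthful utility in $\theta(c)$ is therefore at least $\eta$. If she lost in $\theta(c)$, she would be paid at least $\eta$. She could then obtain the same payment with true value $0$, contradicting (2). Thus $i_1,\dots,i_k$ all win, and the loss is at least (3) with $j=k$.

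Taking $\sigma_a=\pi_a$ and $\eta\to0$ proves the first claim by (1). A non-wasteful mechanism always reaches $j=k$, and taking $\sigma_k,\eta\to0$ gives $\alpha=1$. ∎

## 4 General Lower Bound

Without bounded efficiency, a mechanism has a further option. It can refuse the buyers who appear to have hidden their followers, and serve buyers of slightly lower value instead. We show that this option has limited power.

**Theorem 3.** *For all sufficiently large $k$, every admissible mechanism, deterministic or randomized, has $\alpha\ge k^{-1/5}/60$. This holds already for $|N|=k^3$ and for trees in which everybody has at most two followers.*

A *binary tree* is a finite ordered rooted tree $S$ whose vertices have zero or two children. Let $|S|$ be its number of leaves.

**Definition 5.** A *growth sequence* is a sequence $(S_0,x_0),(S_1,x_1),\dots$ in which $S_0$ is the single vertex $x_0$, and $S_{a+1}$ arises from $S_a$ by giving $x_a$ two children, in either order. One child is the leaf $x_{a+1}$. The other is the root of an arbitrary binary tree, called a *side tree*.

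Thus $S_a$ is what remains of any later tree when $x_a$ hides her followers. The next lemma says that $x_a$ is hard to recognize from $S_a$ alone.

**Lemma 2.** *For all sufficiently large $m$, there is an integer $w\in[m^{4/5},m]$ with the following property. Let a set $I(S)$ of at most $w$ leaves be given for each binary tree with $|S|\le m$. Then some growth sequence of such trees has $x_a\notin I(S_a)$ for at least $m^{8/5}/w$ indices $a$.*

### 4.1 From Growth Sequences to Auctions

We apply Lemma 2 at $J$ successive price levels, each of width of order $1/J$. Refusing $w$ buyers at one level costs about $w/J$. Refusing fewer commits about $Jm^{8/5}/w$ units to buyers of low value. We choose $J$ to balance these two losses.

*Proof of Theorem 3.* Let $m=\lfloor k/2\rfloor$, take $w$ from Lemma 2, and set

$$J=\lceil w/m^{4/5}\rceil,\qquad \delta=\frac1{4J},\qquad M=\frac{4k}{\delta},\qquad L=\frac{m^{4/5}}{32}.$$

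Since $J\le2w/m^{4/5}$, we have $4L/\delta\le w$. Assume for contradiction that every profile constructed below has loss less than $L$.

*Stages.* For $0\le j<J$, let $\lambda_j=2j\delta$. *Stage $j$ built on $S$* consists of a path of $k$ buyers of value $\lambda_j$, followed by one chain for each vertex of $S$.

- The path leads to the chain of the root.
- The chain of an internal vertex is open and leads to the chains of its two children. The chains of the leaves are closed.
- In each chain, the marked position is uniformly random. The marked buyer is *low*, with value $\lambda_j+\delta$, or *high*, with value $\lambda_j+2\delta$, with equal probability. The others have value $\lambda_j$.

The seller informs only the first buyer of stage 0, whose name is fixed. All other buyers receive distinct names from $N$ uniformly at random. These random choices are independent. We will use at most $J(k+kM)+k=O(k^{12/5})$ buyers.

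*Choosing the trees.* Suppose that a tree and an *exit* leaf have been chosen for each stage before $j$. The chain of each exit is made open and leads to the next stage. Marks, values, and names remain random. For $|S|\le m$, let $\Theta_j(S)$ be the random profile consisting of these stages followed by stage $j$ built on $S$.

Stage $j$ has fewer than $k$ marked buyers. All other buyers have value at most $\lambda_j$, and at least $k$ of them have value exactly $\lambda_j$. The loss is therefore at least $\sum_i(v_i-\lambda_j)(1-f_i)$, summed over the marked buyers of stage $j$.

For a leaf $x$ of $S$, let $z(S,x)$ be the probability that its marked buyer loses in $\Theta_j(S)$, given that she is low. Taking expectations gives $\frac\delta2\sum_xz(S,x)<L$. Hence

$$I(S)=\{x: z(S,x)>1/2\}$$

has at most $4L/\delta\le w$ elements.

Take the growth sequence that Lemma 2 provides for these sets, and use its last pair as the tree and the exit of stage $j$. Call $x_a$ *unnoticed* if $x_a\notin I(S_a)$. After stage $J-1$, attach a path of $k$ buyers of value $1$ to the last exit. Let $\Theta$ be the resulting random profile.

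*Unnoticed buyers keep their units.* Let $x_a$ be unnoticed in stage $j$, let $i$ be its marked buyer, and condition on her being high. Let $U$ be her truthful utility in $\Theta$.

If she reports $(\lambda_j+\delta,\emptyset)$, the connected part of the profile is distributed as $\Theta_j(S_a)$ given that she is low. She then wins with probability at least $1/2$. This report gives non-negative utility to a buyer of value $\lambda_j+\delta$, and her own value is higher by $\delta$. Strategy-proofness thus gives $\mathbb E[U]\ge\delta/2$.

Now change her value in $\Theta$ to $\lambda_j$, and let $U^0$ be her truthful utility there. Her chain is open, so this profile is independent of her position in it. Lemma 1 gives $\mathbb E[U^0]\le k/M=\delta/4$. Since she could report the high value, $U^0\ge U-2\delta f_i(\Theta)$.

It follows that $\mathbb E[f_i(\Theta)]\ge1/8$ when she is high, and $\mathbb E[f_i(\Theta)]\ge1/16$ unconditionally.

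*The loss in $\Theta$.* There are at least $Jm^{8/5}/w\ge m^{4/5}$ unnoticed vertices, and their marked buyers have values at most $1/2$. The optimal surplus is $k$. The expected loss is therefore at least $m^{4/5}/32=L$, a contradiction. Finally, $L/k\ge k^{-1/5}/60$ for large $k$. ∎

### 4.2 Hiding the Growing Leaf

It remains to prove Lemma 2. We attach independent side trees along a path, as in the spine construction of Lyons, Pemantle, and Peres (1995). Their distribution is defined recursively so that they imitate the growth sequence itself. The square-root inequality at the end of the proof is due to Arıkan (1996).

*Proof of Lemma 2.* Let $\gamma=7/10$. Choose $\rho>8/5$ such that $\beta=(\rho-\gamma)/2$ satisfies

$$\Gamma(\beta)^2>\Gamma(\rho)\,|\Gamma(-\gamma)|.\tag{4}$$

Such a $\rho$ exists by continuity. Indeed, $\Gamma(1.45)\approx0.88566$, $\Gamma(1.6)\approx0.89352$, and $\Gamma(1.3)\approx0.89747$. At $\rho=8/5$, the left side is $(\Gamma(1.45)/0.45)^2>3.87$ and the right side is $\Gamma(1.6)\Gamma(1.3)/0.21<3.82$.

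Let $p_n$ be the coefficient of $\xi^n$ in $1-(1-\xi)^\gamma$. These numbers are positive for $n\ge1$, sum to $1$, and satisfy $p_n\sim n^{-1-\gamma}/|\Gamma(-\gamma)|$.

*A random growth sequence.* By induction on $|S|$, define

$$\mu(S,x)=\prod_{S'}\frac{\nu(S')}2,\qquad A(S)=\sum_{x}\sqrt{\mu(S,x)},$$

$$a_n=\sum_{|S|=n}A(S)^2,\qquad \nu(S)=p_{|S|}\frac{A(S)^2}{a_{|S|}}.$$

Here $x$ ranges over the leaves of $S$, and $S'$ over the subtrees hanging off the path from the root to $x$. Then $\nu$ is a probability distribution on binary trees. Grow a sequence by drawing the side trees independently from $\nu$ and ordering the children by fair coins. The pair $(S,x)$ occurs in it with probability $\mu(S,x)$.

*Growth of $a_n$.* If the root of $S$ has subtrees $S'$ and $S''$ with $g$ and $h$ leaves, then

$$A(S)=\frac{A(S')A(S'')}{\sqrt2}\left(\sqrt{p_g/a_g}+\sqrt{p_h/a_h}\right).$$

Squaring and summing gives, for $n\ge2$,

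$$a_n=\sum_{\substack{g+h=n\\ g,h\ge1}}\left(a_gp_h+\sqrt{a_gp_g\,a_hp_h}\right).\tag{5}$$

Let $b_n\sim n^{\rho-1}/\Gamma(\rho)$ be the coefficient of $\xi^n$ in $\xi(1-\xi)^{-\rho}$. Then

$$b_n-\sum_{g+h=n}b_gp_h=[\xi^n]\,\xi(1-\xi)^{\gamma-\rho}\sim\frac{n^{2\beta-1}}{\Gamma(2\beta)}.$$

Since $\beta>0$, the beta integral gives

$$\sum_{g+h=n}\sqrt{b_gp_g\,b_hp_h}\sim\frac{\Gamma(\beta)^2}{\Gamma(\rho)|\Gamma(-\gamma)|}\cdot\frac{n^{2\beta-1}}{\Gamma(2\beta)}.$$

By (4), the sequence $(b_n)$ satisfies (5) with "$\le$" in place of "$=$" for all $n$ beyond some $n_0$. Choose $\kappa>0$ with $a_n\ge\kappa b_n$ for $n\le n_0$. The right side of (5) is monotone and homogeneous of degree one in the sequence, so induction gives $a_n\ge\kappa b_n$ for all $n$. Hence $\sum_{n\le m}a_n=\Omega(m^\rho)$.

*Choosing $w$.* Rank the leaves of each $S$ as $1,2,\dots$ in descending order of $\mu(S,\cdot)$. Let $V(w)$ be the sum of $\mu(S,x)$ over all $|S|\le m$ and all leaves $x$ of rank above $w$. For any sets $I(S)$ of size at most $w$, the expected number of indices $a$ with $|S_a|\le m$ and $x_a\notin I(S_a)$ is at least $V(w)$. It thus suffices to find $w\in[m^{4/5},m]$ with $V(w)\ge m^{8/5}/w$.

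By the Cauchy–Schwarz inequality, $A(S)^2\le(1+\ln m)\sum_x\mu(S,x)\operatorname{rank}(x)$. Therefore

$$\sum_{w=0}^{m}V(w)=\sum_{|S|\le m}\sum_x\mu(S,x)\operatorname{rank}(x)=\Omega(m^\rho/\ln m).\tag{6}$$

Each side tree has more than $m$ leaves with probability $\Omega(m^{-\gamma})$, so $V(w)\le V(0)=O(m^{\gamma})$. The terms with $w<m^{4/5}$ thus contribute $O(m^{3/2})$ to (6). If every other term were below $m^{8/5}/w$, the whole sum would be $O(m^{8/5}\ln m)$. For large $m$, this contradicts $\rho>8/5$. ∎

## 5 Screening Mechanism

We now show that polynomial decay can be attained. The mechanism selects slightly fewer than $k$ candidates and refuses those who look as if they had hidden their followers. It then offers each buyer the best price she could have obtained by hiding. The main difficulty is to show that at most $k$ buyers win.

**Definition 6.** Let $B\subseteq\hat N$ and $i\in B$, and let $s=u_0,\dots,u_z=i$ be the path to $i$ in $T(\theta)$. Put $x_j=|B\cap D(u_j)|$ for $j\le z$, and $x_{z+1}=1$. The *score* of $i$ in $B$ is

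$$R(i,B,\theta)=\prod_{j=0}^{z}\left(1+\Big(\frac{x_j-x_{j+1}}{x_{j+1}}\Big)^{8/5}\right).$$

The *roundest* element of an interval of non-negative integers is $0$ if the interval contains $0$. Otherwise it is the element divisible by the highest power of two. If the roundest element $q$ is an odd multiple of $2^a$, the interval contains neither $q-2^a$ nor $q+2^a$. This gives the following fact.

$(*)$ *Subintervals of $[0,2k]$ with a common point have only $O(\log k)$ distinct roundest elements.*

Assume that $k$ is large, and set

$$\varepsilon=k^{-1/10},\quad K=\lceil1/\varepsilon\rceil,\quad k_1=\lfloor(1-\varepsilon)k\rfloor,\quad k_2=\lfloor(1-\varepsilon)k_1\rfloor,\quad \tau=\frac{\varepsilon k}{\ln k}.$$

The *level* of buyer $i$ is $\ell_i=\lfloor Kv_i\rfloor$. Let $N_\ell$ be the set of connected buyers of level at least $\ell$, and let $\ell^\circ$ be the least $\ell\ge0$ with $|N_\ell|\le2k$. For $i\in N_\ell$, her *depth* $d_\ell(i)$ is the least number of members of $N_\ell$ on a path from $s$ to $i$, counting $i$.

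The *priority order* puts higher levels first. Within level $\ell$, it puts smaller $d_\ell$ first and breaks ties by name. The first $\min\{k_2,|\hat N|\}$ buyers are the *candidates*. A candidate $i$ of level $\ell$ is assigned a *reference set* as follows.

- **Type I: $\ell\ge\ell^\circ$.** Her reference set is $N_q$, where $q$ is the roundest element of $[\ell^\circ,\ell]$.
- **Type II: $\ell<\ell^\circ$.** Let $d^\circ$ be the largest $d$ such that at most $2k$ members of $N_\ell$ have depth at most $d$. If $d_\ell(i)\le d^\circ$, her reference set is $\{j\in N_\ell:d_\ell(j)\le q\}$, where $q$ is the roundest element of $[d_\ell(i),d^\circ]$. Otherwise she has none.

A reference set contains its candidate and has at most $2k$ members. In Type II, all of $N_{\ell+1}$ precedes $i$, and so does every member of $N_\ell$ of smaller depth. Hence $\ell=\ell^\circ-1$ and $d_\ell(i)\le d^\circ+1$. Every depth from $1$ to $d^\circ$ occurs, so $d^\circ\le2k$.

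**Definition 7.** A candidate is *cleared* if she has no reference set or her score in it exceeds $\tau$. In the *screening mechanism*, the price of a connected buyer $i$ is the least $\ell/K$, with $\ell\in\{0,\dots,K\}$, such that she is cleared at $((\ell/K,r'),\theta_{-i})$ for some $r'\subseteq r_i$. It is infinite if there is no such $\ell$. She wins and pays this price if her value is at least the price. Losers pay nothing.

### 5.1 Properties of Screening Mechanism

**Theorem 4.** *For all sufficiently large $k$, the screening mechanism is deterministic and admissible, never pays a buyer, and has $\alpha=O(k^{-1/10})$. It allocates at least $\min\{k,|\hat N|\}-O(k^{9/10})$ units.*

*Proof.* A buyer's price is non-negative, independent of her reported value, and non-increasing in her reported followers. This gives strategy-proofness, individual rationality, and non-deficit. Feasibility is proved in Lemma 6.

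In any profile, all Type I intervals contain $\ell^\circ$ and all Type II intervals contain $d^\circ$. By $(*)$, there are $O(\log k)$ reference sets. By Lemma 3, each has at most $\tau$ members of score at most $\tau$. Thus all but $O(\varepsilon k)$ candidates are cleared, and cleared candidates win.

The candidates have the highest levels, so their total value is within $k-k_2+k/K=O(\varepsilon k)$ of the optimum. Both bounds follow. ∎

**Lemma 3.** *For every $B\subseteq\hat N$, we have $\sum_{i\in B}1/R(i,B,\theta)\le1$.*

*Proof.* Assume $B\ne\emptyset$, and walk down $T(\theta)$ from $s$. At a vertex $u$, partition $B\cap D(u)$ into its non-empty intersections with the children's subtrees, together with $\{u\}$ if $u\in B$. Choose a part with probability proportional to its size raised to the power $8/5$. Stop if the part is $\{u\}$, and otherwise move to the corresponding child.

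A part of size $x$ out of a total of $X$ is chosen with probability at least $x^{8/5}/(x^{8/5}+(X-x)^{8/5})$. The walk therefore stops at $i$ with probability at least $1/R(i,B,\theta)$. ∎

A *deviation* of a connected buyer $i$ from $\theta$ is a profile $((v',r'),\theta_{-i})$ with $r'\subseteq r_i$. Below, $D(\cdot)$ refers to $\theta$.

**Lemma 4.** *A deviation of $i$ has the following properties.*

1. *The path from $s$ to $i$ in the diffusion critical tree is unchanged. For every buyer $u$ on it, so is the set of connected buyers who are not descendants of $u$.*
2. *For each child $u$ of $i$ in $T(\theta)$, either all of $D(u)$ stays connected or none of it does.*

*Proof.* A simple path to $i$ uses no edge leaving $i$. A path from $s$ that avoids an ancestor of $i$ also avoids $i$. This gives the first claim. A simple path to a member of $D(u)$ visits $i$ before $u$, so its part after $u$ survives the deviation. This gives the second. ∎

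The next lemma says that few buyers on one path can hide the rest of that path and still obtain a high score. Let $c=9/40$.

**Lemma 5.** *Let $s=u_0,\dots,u_z$ be a path in $T(\theta)$, put $D(u_{z+1})=\emptyset$, and let $F\subseteq\{1,\dots,z\}$. For each $a\in F$, let $\theta^a$ be a deviation of $u_a$ that disconnects all of $D(u_{a+1})$. Let $B_a\ni u_a$ be a set of at most $2k$ buyers connected in $\theta^a$. If $B_a\subseteq B_b$ whenever $a<b$, then*

$$\sum_{a\in F}R(u_a,B_a,\theta^a)^c=O(k).$$

*Proof.* Integration by parts and the beta integral give

$$Q:=\int_0^\infty\big((1+\xi^{-8/5})^c-1\big)\,d\xi=\frac{c\,\Gamma(3/8)\,\Gamma(2/5)}{\Gamma(31/40)}<0.992,$$

since the three Gamma values are approximately $2.37044$, $2.21816$, and $1.19353$. Put $C=1/(1-Q)$.

For $a\in F$ and $j\le a$, define

$$x_j(a)=|B_a\cap D(u_j)|,\qquad y_j(a)=|B_a\cap(D(u_j)\setminus D(u_{j+1}))|.$$

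Both are non-decreasing in $a$. By Lemma 4, the $x_j(a)$ are the numbers that define $R(u_a,B_a,\theta^a)$. Let $R_j(a)$ be the product of the factors of this score with index at least $j$. We show by downward induction on $j$ that

$$\sum_{a\in F,\ j\le a\le b}R_j(a)^c\le Cx_j(b)\qquad\text{for all }b\in F\text{ with }b\ge j.\tag{7}$$

The case $j=0$ proves the lemma.

Put $y=y_j(b)$ and $x=x_j(b)-y$. If $j\in F$, the term $a=j$ is

$$\big(1+(x_j(j)-1)^{8/5}\big)^c\le x_j(j)=y_j(j)\le y.$$

Each term with $a>j$ is at most $\varphi(x_{j+1}(a))\,R_{j+1}(a)^c$, where $\varphi(\xi)=(1+(y/\xi)^{8/5})^c$ is non-increasing. Let $P_a$ be the sum of $R_{j+1}(a')^c$ over $a'\in F$ with $j<a'\le a$. By the induction hypothesis, $P_a/C\le x_{j+1}(a)\le x$. These terms therefore total at most

$$\sum_{a\in F,\ j<a\le b}\varphi(P_a/C)\,R_{j+1}(a)^c\le C\int_0^x\varphi(\xi)\,d\xi\le C(x+Qy).$$

The first inequality holds because the sum, divided by $C$, is a lower Riemann sum. Since $1+CQ=C$, adding $y$ gives (7). ∎

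**Lemma 6.** *For all sufficiently large $k$, the screening mechanism has at most $k$ winners.*

*Proof.* Fix $\theta$ with $|\hat N|>k$, and let $H$ consist of the first $k_1$ buyers in its priority order. Call a winner outside $H$ *extra*. It suffices to show that there are at most $\varepsilon k$ extra winners. For each extra winner $i$, fix a *witness*: a deviation in which she reports a level $\ell\le\ell_i$ and is cleared.

*Step 1: each witness disconnects more than $\varepsilon|H|$ members of $H$.* We claim that a member $j$ of $H$ who stays connected still precedes $i$. This is clear if $\ell_j>\ell$. Otherwise $\ell_j=\ell_i=\ell$ and $d_\ell(j)\le d_\ell(i)$. An optimal path to $j$ then avoids $i$, so neither depth changes. As $i$ is a candidate in her witness, fewer than $k_2\le(1-\varepsilon)|H|$ members of $H$ stay connected.

The disconnected buyers lie in $D(i)$. The lowest extra winners in $T(\theta)$ have disjoint subtrees, so there are fewer than $1/\varepsilon$ of them. Thus fewer than $1/\varepsilon$ paths from the root cover all extra winners.

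*Step 2: one path.* Fix any path $s=u_0,\dots,u_z$ in $T(\theta)$. Call an extra winner $u_a$ *cutting* if her witness $\theta^a$ disconnects all of $D(u_{a+1})$, where $D(u_{z+1})=\emptyset$. If she is not cutting, Lemma 4 and Step 1 place more than $\varepsilon|H|$ members of $H$ in $D(u_a)\setminus D(u_{a+1})$. Hence fewer than $1/\varepsilon$ extra winners on the path are not cutting.

If $u_a$ and $u_b$ are cutting and $a<b$, then $u_b$ is unconnected in $\theta^a$. Therefore

$$\text{every path from }s\text{ in }\theta^a\text{ is also a path in }\theta^b.\tag{8}$$

Give each extra winner a *label*, computed in her witness. It is $(\mathrm I,q)$ for Type I, and $(\mathrm{II},\ell)$ for Type II. Put $h=k\tau^{-c}$. We claim that $O(h\log k)$ cutting winners on the path share any one label.

For the label $(\mathrm I,q)$, the reference set of $u_a$ consists of the members of $N_q(\theta)$ connected in $\theta^a$. These sets are nested by (8), and all the scores exceed $\tau$. Lemma 5 bounds the number of such winners by $O(h)$.

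For the label $(\mathrm{II},\ell)$, the set $N_\ell(\theta^a)$ likewise consists of the members of $N_\ell(\theta)$ that remain connected. By (8), as $a$ increases, this set grows and the depths of its members do not increase. Hence $d^\circ(\theta^a)$ is non-increasing.

The depth of $u_a$ in $\theta^a$ equals her depth in $\theta$, which is strictly increasing in $a$ among these winners. Since $d_\ell(u_a)\le d^\circ(\theta^a)+1$, only the last of them can lack a reference set. For the others, the intervals $[d_\ell(u_a),d^\circ(\theta^a)]$ are nested, so by $(*)$ they yield $O(\log k)$ values of $q$. For each $q$, the reference sets increase with $a$, and Lemma 5 again gives $O(h)$ winners. This proves the claim.

*Step 3: counting labels.* Let $\ell^*=\ell^\circ(\theta)$. In a witness each $N_\ell$ can only shrink, so $\ell^\circ\le\ell^*$ there.

First consider witnesses that report a level $\ell\ge\ell^*-1$. A Type I interval then contains $\ell^*$ or $\ell^*-1$, and Type II forces $\ell=\ell^*-1$. By $(*)$, these witnesses have $O(\log k)$ labels. By Steps 1 and 2, they account for $O(\varepsilon^{-2}+\varepsilon^{-1}h\log^2k)$ extra winners.

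Now suppose that $i$ reports a level $\ell\le\ell^*-2$. Every other member of $N_{\ell^*-1}(\theta)$ who stays connected precedes her, so fewer than $k$ do. That set has more than $2k$ members, so $D(i)$ contains more than half of it. All such winners therefore lie on a single path of $T(\theta)$. There are $O(K)$ labels in total, so these winners number $O(\varepsilon^{-1}+Kh\log k)$.

Since $h=k^{0.7975}(\ln k)^c$, there are $O(k^{0.8975}\log^3k)=o(\varepsilon k)$ extra winners altogether. ∎

## 6 Conclusions

For deterministic admissible mechanisms with bounded efficiency, the optimal inefficiency is exactly $(k/(k+1))^k$, and non-wastefulness removes any guarantee. For admissible mechanisms in general, deterministic or randomized, it lies between $\Omega(k^{-1/5})$ and $O(k^{-1/10})$. With longer chains, both lower bounds remain valid when the seller tolerates a deficit bounded by any function of $k$, since only the constant in Lemma 1 changes.

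We have not determined the exact exponent. The screening mechanism is only an asymptotic construction: it needs very large $k$, and its prices are defined by enumerating subsets of followers. Our results also leave open how small $\alpha$ can be when non-wastefulness is kept and bounded efficiency is dropped.
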